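# Robust Assignments with Vulnerable Nodes: Ratios 11/9 and 5/4 for Unit Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Node-Robust Assignment Problem, machines are selected so that all jobs can be assigned to distinct selected machines after any one vulnerable machine fails. For unit costs, Adjiashvili, Bindewald and Michaels proved an approximation ratio of 1.75 when every machine is vulnerable, and of 2 in general. A recent argument of Wang and Dong lowers the first ratio to 3/2. We give deterministic polynomial algorithms for unit costs with ratio 11/9 when every machine is vulnerable, and with ratio 5/4 for an arbitrary set of vulnerable machines. We also show that the problem is asymptotically at least as hard to approximate as the traveling salesman problem with distances one and two.

**Keywords.** assignment problems ◆ robust optimization ◆ approximation algorithms ◆ local search

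## 1 Introduction

A plan that must survive the loss of a resource needs redundancy, and robust optimization asks how little redundancy suffices. Adjiashvili, Bindewald and Michaels [1] studied this question for assignments of jobs to machines. They called the problem V-RAP and determined its approximability for general costs up to lower-order terms. For unit costs they left a wide gap, which is the subject of this paper.

**Problem** (The unweighted Node-Robust Assignment Problem, card-V-RAP).

- *Input:* A bipartite graph $G=(U\,\dot\cup\,W,E)$ with jobs $U$ and machines $W$, and a nonempty set $\mathcal F\subseteq W$ of vulnerable machines.
- *Output:* A smallest $X\subseteq W$ such that $G[U\cup X]-f$ has a $U$-perfect matching for every $f\in\mathcal F$.

An instance is *uniform* if $\mathcal F=W$. We assume that all instances are feasible. Table 1 compares our results with the best earlier ones known to us.

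| card-V-RAP | earlier result | this paper |
|---|---|---|
| guarantee, uniform instances | 1.75 [1]; 3/2 by the argument of [17] | **11/9** (Thm. 6) |
| guarantee, all instances | 2 [1] | **5/4** (Thm. 5) |
| hardness if P ≠ NP, uniform instances | no PTAS [1] | no ratio below 535/534 (Prop. 3) |

*Table 1: Results for unit costs and one failure.*

The algorithm of [1] fixes an assignment and then adds backup machines. We instead group the jobs into few trees, each of which needs one machine more than it has jobs. Paths suffice for the ratio 5/4. For 11/9 we first set aside triples of jobs with a common machine, and then run a local search that allows branching.

Section 2 discusses related work. Section 3 develops the reformulation and proves the hardness result and the ratio 5/4. Section 4 proves the ratio 11/9.

*Notation.* We write $n=|U|$, OPT for the optimal value, and $k=\mathrm{OPT}-n\ge0$. The neighborhood of $J\subseteq U$ in $G$ is $N(J)$. Machines outside $\mathcal F$ are *safe*. A set of jobs is *secure* if it can be matched into safe machines. The *job graph* $H$ has node set $U$, and two jobs are adjacent in $H$ if they have a common neighbor in $G$.

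## 2 Related work

V-RAP belongs to the bulk-robust framework of Adjiashvili, Stiller and Zenklusen [2]. It asks for a fault-tolerant spanning set of a transversal matroid. Bentert et al. [4] and Kundu et al. [10] gave exact parameterized algorithms for such sets in general matroids.

Wang and Dong [17] gave a 3/2-approximation for an actuator placement problem with unit costs and one failure, where all actuators are vulnerable. Their lower bound (Lemma 3.3 there) holds in every matroid, so their argument also yields 3/2 for uniform card-V-RAP. Our Lemma 1 is the same Hall-type count, with safe machines allowed.

Our algorithms borrow from work on the traveling salesman problem with distances one and two, (1,2)-TSP. Papadimitriou and Yannakakis [14] attach small pieces to outside nodes by a bipartite matching, as we do in Lemma 4. Berman and Karpinski [5] obtained the ratio 8/7 by local search and a charging argument. A recent preprint [18] reports ratios tending to 11/10.

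Partitions into paths with at least three nodes were studied by Bazgan et al. [3] and Kaneko [8], and Lemma 4 is a statement of this type. Our exchanges use the rotations of Pósa [15] and a crossing argument in the style of Chvátal and Erdős [6]. Packing large sets before treating pairs is a standard device for set cover; see Duh and Fürer [7].

## 3 Hardness and approximability of card-V-RAP

### 3.1 Configurations

We begin with a lower bound.

**Lemma 1.** *Let $J_1,\dots,J_t$ be disjoint job sets with no edge of $H$ between any two of them. Then*
$$\mathrm{OPT}\ \ge\ \sum_i|J_i|+\bigl|\{i: J_i\text{ is not secure}\}\bigr|.$$

*Proof.* Let $X$ be feasible. The sets $N(J_i)\cap X$ are disjoint, and $|N(J_i)\cap X|\ge|J_i|$. If equality holds, this set contains no vulnerable machine, since its failure would violate Hall's condition. In that case $J_i$ is secure. ∎

We may assume that
$$|N(J)|\ge|J|+1\qquad\text{for all }\emptyset\ne J\subseteq U. \tag{1}$$
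Indeed, if $|N(J)|=|J|$, then $N(J)$ consists of safe machines and every $U$-perfect matching matches $J$ onto $N(J)$. We select $N(J)$ and delete $J\cup N(J)$. This lowers both $n$ and OPT by $|J|$ and preserves $k$. Such a set $J$ can be found by duplicating one job at a time and searching for a Hall violator. Uniform instances satisfy (1) from the start.

A theorem of Lovász [12] states that a bipartite graph satisfying (1) contains a forest in which every job has degree exactly two. We call it a *Lovász forest* and ignore its isolated machines. It can be computed by matroid intersection [16]. Each of its trees has one machine more than it has jobs.

A *connector* is a set of two or three jobs with a common neighbor in $G$. It is a *link* if it has two jobs and a *junction* if it has three. A *configuration* on a set of jobs is a family of connectors within that set such that

- every job lies in at most two connectors, and
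- the incidence graph of jobs and connectors is a forest.

The job sets of the trees of this forest are the *components*. A component or path is *short* if it has at most two jobs. A partition into paths of $H$ is a configuration without junctions.

**Lemma 2.** *Assume (1). Given a secure set $S$ and a configuration on $U\setminus S$ with $a$ components, one can compute in polynomial time a feasible $X$ with $|X|\le n+a$.*

*Proof.* Join the jobs of each connector to a common neighbor, and match $S$ into safe machines. Let $B$ be a spanning forest of the resulting subgraph of $G$. Jobs have degree at most two in $B$, and at most $a$ trees of $B$ meet $U\setminus S$.

We complete $B$ by an exchange argument as in [11]. Let $B'$ be a Lovász forest of $G$. While some job has degree less than two in $B$, add an edge of $B'\setminus B$ at this job. If a cycle appears, delete an edge of the cycle that is not in $B'$. Each step increases $|B\cap B'|$, keeps job degrees at most two, and keeps connected nodes connected. We therefore reach a Lovász forest in which at most $a$ trees meet $U\setminus S$.

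Select all machines of these trees. In every other tree, select only the safe machines matched to its jobs, which lie in that tree. At most $n+a$ machines are selected. A fully selected tree survives the loss of any machine $f$: root it at $f$ and assign each job to its child. ∎

### 3.2 Hardness of card-V-RAP

**Proposition 3.** *A polynomial $\rho$-approximation for uniform card-V-RAP yields a polynomial $(\rho+\varepsilon)$-approximation for (1,2)-TSP, for every fixed $\varepsilon>0$. Hence no constant $\rho<535/534$ is achievable unless P = NP.*

*Proof.* Let $\Gamma$ be the graph of pairs at distance one, with $n$ nodes, and let $\tau$ be the optimal tour length. Take the nodes as jobs. Introduce a machine for each edge of $\Gamma$, adjacent to its two ends, and two private machines for each job. Then $H=\Gamma$.

An optimal tour gives a partition of $\Gamma$ into at most $\tau-n+1$ paths, so $\mathrm{OPT}\le\tau+1$ by Lemma 2.

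Conversely, if $X$ is feasible, then $G[U\cup X]$ satisfies (1). A Lovász forest of this graph has at most $|X|-n$ trees. They are paths, because every machine has degree at most two. Concatenating them gives a tour of length at most $|X|$.

We thus obtain the ratio $\rho(1+1/n)$, and small instances can be solved by enumeration. Finally, approximating (1,2)-TSP within any constant below 535/534 is NP-hard [9]. ∎

### 3.3 A 5/4-approximation algorithm for card-V-RAP

Both of our algorithms start from a partition with few short paths. The set $R$ in the next lemma is needed only in Section 4.

**Lemma 4.** *Given $R\subseteq U$, one can compute in polynomial time a secure set $S\subseteq U\setminus R$ and a partition of $U\setminus S$ into paths of $H$ such that*

1. *each path contains at most one job of $R$, and only as an end;*
2. *at most $k$ paths are short and disjoint from $R$.*

*Proof.* Take a maximal matching in $H-R$. Call its matched pairs and its unmatched jobs *units*, and contract the units to obtain a graph $\hat H$. Two adjacent units contain at least three jobs in total.

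The Gallai–Edmonds theorem [13] gives, in polynomial time, a partition $D,A,C$ of the units with the following properties. No edge joins $D$ to $C$, and $\hat H[C]$ has a perfect matching. Each component of $\hat H[D]$, which we call a *block*, has a perfect matching after deleting any one of its units. Finally, $A$ can be matched into distinct blocks.

Let $Y$ consist of $R$ and the jobs in units of $A$. Form a bipartite graph between the blocks and $Y$, using adjacency in $H$. It has a matching $M_1$ that covers one job of every unit in $A$. Let $M_2$ be a maximum matching between $Y$ and the blocks whose job sets are not secure.

We claim that $M_2$ misses at most $k$ of these blocks. Consider any $t$ of them, and let $Y'$ be their neighborhood in $Y$. In $H-Y'$, these blocks are adjacent neither to each other nor to the remaining jobs. Lemma 1 gives $n+k\ge n-|Y'|+t$. Thus $t-|Y'|\le k$, and the deficiency form of Hall's theorem proves the claim.

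By the Mendelsohn–Dulmage theorem [13], there is a matching $M\subseteq M_1\cup M_2$ that covers all nodes of $Y$ covered by $M_1$ and all blocks covered by $M_2$. Proceed as follows.

- If $M$ matches a block to $y$, join $y$ to an adjacent unit of the block and match its other units perfectly.
- If an unmatched block is secure, put its jobs into $S$.
- In every other unmatched block, match all units but one.
- Match $C$ perfectly.

The set $S$ is secure, because different blocks have disjoint neighborhoods in $G$. Realize each connection above by an edge of $H$, and add the edge inside each two-job unit outside $S$. Each resulting piece is one of the following:

- two adjacent units;
- a unit of $A$ with a further unit attached at each of its two jobs;
- a job of $R$ with at most one unit attached;
- the leftover unit of an unmatched block that is not secure.

All pieces are paths. Those of the first two kinds are not short, and there are at most $k$ of the last kind. ∎

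Algorithm 1 merges these paths for as long as it can.

> **Algorithm 1:** A 5/4-approximation for card-V-RAP.
>
> *Require:* A feasible instance satisfying (1). *Ensure:* A feasible solution.
>
> 1. Apply Lemma 4 with $R=\emptyset$ to obtain $S$ and a family $\mathcal P$ of paths.
> 2. Set $S'=S$. The *core* of $P\in\mathcal P$ is $P-S'$. While some core has an end $y$ such that $S'\cup\{y\}$ is secure, add $y$ to $S'$.
> 3. If some $P$ has an empty core, move its jobs to $S$, delete $P$, and go to step 2.
> 4. Let $F(P)$ consist of $V(P)\cap S'$ and the ends of the core of $P$. If these ends are adjacent in $H$, let $F(P)=V(P)$.
> 5. If $H$ has a path from $F(P)$ to $F(Q)$, for some $P\ne Q$, whose interior (possibly empty) lies in $S$, merge $P$ and $Q$ as described below and go to step 2.
> 6. Apply Lemma 2 to $S$ and $\mathcal P$.

Every $y\in F(P)$ is an end of a path $P_y$ in $H[V(P)]$ that contains all core jobs and has at least $\min\{|P|,2\}$ jobs:

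- If $y$ is outside the core, follow $P$ from $y$ to the far end of the core.
- If $y$ lies in a core with at least two jobs, take the core. If necessary, close it to a cycle and reopen it at $y$.
- If the core is $\{y\}$, take $y$ and a neighbor on $P$, if there is one.

To merge along a path from $y\in F(P)$ to $z\in F(Q)$, concatenate $P_y$, this path, and $Q_z$. Remove the connecting jobs from $S$, and add the omitted jobs of $P$ and $Q$ to $S$. The new set $S$ is contained in $S'$ and is therefore secure.

**Theorem 5.** *For every feasible instance of card-V-RAP, a feasible $X$ with*
$$|X|\le\tfrac34\mathrm{OPT}+\tfrac12 n\le\tfrac54\mathrm{OPT}$$
*can be computed in deterministic polynomial time.*

*Proof.* Each return to step 2 decreases $|\mathcal P|$, so Algorithm 1 is polynomial. A merge produces a short path only from two single jobs. Hence there are always at most $k$ short paths.

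At termination, let $a=|\mathcal P|$ and $H'=H[S\cup\bigcup_P F(P)]$. No connected component of $H'$ meets two of the sets $F(P)$. Otherwise a shortest path between two different such sets would qualify in step 5.

A connected component $J$ of $H'$ that contains an end $y$ of a core is not secure. To see this, note that $S'\subseteq V(H')$, so $J$ and $S'\setminus J$ have disjoint neighborhoods in $G$. If $J$ were secure, then so would be $S'\cup J\supseteq S'\cup\{y\}$, contrary to step 2.

Apply Lemma 1 to these components, each of which contributes $|J|+1$. For each $P\in\mathcal P$ there are two cases.

- **Case 1:** The ends of its core lie in different components. Together these contribute at least 4.
- **Case 2:** They lie in one component $J$, so $F(P)\subseteq J$. If the ends are equal or adjacent, then $F(P)=V(P)$. Otherwise $|J|\ge3$. Thus $J$ contributes at least $\min\{|P|,3\}+1$.

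So each short path accounts for at least 2, and every other path for at least 4. Hence $n+k\ge4a-2k$, and Lemma 2 gives $|X|\le n+(n+3k)/4$. This bound remains valid when the jobs and machines deleted to obtain (1) are restored. Substituting $k=\mathrm{OPT}-n$ proves the theorem. ∎

## 4 Approximability of uniform card-V-RAP

This section proves our main result.

**Theorem 6.** *For every feasible uniform instance of card-V-RAP, a feasible $X$ with*
$$|X|\le\tfrac89\mathrm{OPT}+\tfrac13 n\le\tfrac{11}9\mathrm{OPT}$$
*can be computed in deterministic polynomial time.*

### 4.1 An 11/9-approximation algorithm

In a uniform instance only the empty set is secure, so all configurations are on $U$. An *improving move* deletes at most five links and adds at most six connectors. It must yield a configuration with fewer components and no more short components than before.

> **Algorithm 2:** An 11/9-approximation for uniform card-V-RAP.
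>
> *Require:* A feasible uniform instance. *Ensure:* A feasible solution.
>
> 1. Choose a maximal family of disjoint junctions, called *hubs*. Let $R$ be their union.
> 2. Apply Lemma 4 to $R$. Start with the hubs and the edges of the resulting paths as connectors.
> 3. While there is an improving move, perform one.
> 4. Apply Lemma 2 with $S=\emptyset$.

By Lemma 4, step 2 gives a configuration with at most $k$ short components. Step 3 preserves this bound and never deletes a hub. It performs fewer than $n$ moves, each found among $n^{O(1)}$ candidates. We have not tried to optimize the exponent.

Call the jobs in $R$ *hub jobs* and all other jobs *plain*. By the maximality in step 1,
$$\text{every machine has at most two plain neighbors.} \tag{2}$$

### 4.2 Consequences of local optimality

Consider the configuration after step 3. A job is *inner* if it lies in two connectors and *free* otherwise. A component is *branched* if it has a junction. It is a *path component* if it is neither branched nor short. Only branched components contain hub jobs.

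The links partition $U$ into paths, possibly single jobs, which we call *segments*. A job with two links is plain. So is a free job with a link.

A branched component with $\ell$ free jobs has $\ell-2$ junctions and $2\ell-3$ segments. Exactly $\ell$ of these segments contain a free job, one each. We call them *legs*.

Fix an optimal solution $X^*$. The graph $G[U\cup X^*]$ satisfies (1), so it has a Lovász forest $B^*$. Root each tree of $B^*$ at a machine. Every job $u$ then has a parent machine $\pi(u)$ and a child machine $\mu(u)$. We say that $u$ *uses* both and *owns* $\mu(u)$. Each machine has at most one owner, and two jobs use at most one common machine.

Within each component, join two free jobs if they use a common machine. The connected sets obtained in this way are the *groups*. A group $K$ and the $|K|+1$ machines it uses form a subtree of $B^*$. The root of this subtree is the *top machine* of $K$. It is the only one of these machines that is not owned by a member of $K$.

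**Lemma 7.** *By exchanging at most one link within each component, without changing the components, we can achieve the following.*

(a) *The two ends of every path component lie in different groups.*

(b) *If a component has exactly three free jobs and they form one group, then no hub job of the component owns the top machine of this group.*

*Proof.* (a) Suppose the ends use a common machine. Then the path closes to a cycle in $H$. If every two consecutive jobs on this cycle used a common machine, these machines would be distinct by (2), and $B^*$ would contain a cycle. So some consecutive pair uses no common machine. Reopen the cycle there.

(b) Suppose the three free jobs form one group. The component has a single junction, which contains all its hub jobs. Let $u$ be a job of this junction with minimum depth in $B^*$.

If $u$ is not free, let $y$ be the free job of its leg. Some other free job $y'$ of the component uses a common machine with $y$. Exchange the link at $u$ for $yy'$, which makes $u$ free.

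If the free jobs now form one group, then an owner of its top machine has smaller depth than $u$. It is therefore not in the junction. ∎

From now on we analyze the configuration given by Lemma 7. A *reduction* is a change to this configuration that

- affects at most three components,
- deletes at most two links and adds at most three connectors, and
- yields a configuration with fewer components and no more short components than before.

No reduction exists. Combined with the exchanges of Lemma 7 in the affected components, it would be an improving move. Except in Lemma 8(a), each component created below has at least three jobs, so the condition on short components will hold automatically.

A *label* of an inner job $u$ is a free job that uses a common machine with $u$. The label is *foreign* if it lies in another component.

Give the segment of $u$ a direction. Deleting $u$ splits the incidence tree of its component into a left part and a right part, so every label that is not foreign is *left* or *right*. All inner jobs of a segment induce the same split of the free jobs.

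**Lemma 8.**

(a) *Free jobs of different components use no common machine.*

(b) *Let $u_1,\dots,u_m$, with $m\ge2$, be consecutive inner jobs of a segment, listed from left to right. Let $x_i$ be a label of $u_i$. Suppose that $x_1$ is not left, $x_m$ is not right, and some $x_j$ is foreign. Then $x_1=\dots=x_m$.*

(c) *If a free job $y$ of a branched component lies in a group of size at least two, then no inner job of its leg has a foreign label.*

*Proof.* (a) Otherwise a link between the two jobs is a reduction.

(b) We first show that if $x_i$ is not left and $x_{i+1}$ is not right, then $x_i=x_{i+1}$. Suppose they differ, and replace the link $u_iu_{i+1}$ by $u_ix_i$ and $u_{i+1}x_{i+1}$.

- **Case 1:** Both labels are foreign. Both parts of the component are attached to other components. This is a reduction.
- **Case 2:** Exactly one label is foreign. One new link reconnects the two parts, and the other attaches them to another component. This is a reduction.
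- **Case 3:** $x_i$ is right and $x_{i+1}$ is left. The incidence graph of the component stays connected and acquires exactly one cycle. It runs from $x_{i+1}$ through the left part to $u_i$, on to $x_i$, through the right part to $u_{i+1}$, and back to $x_{i+1}$. It contains $u_j$ and a link at $u_j$. Deleting this link and adding $u_jx_j$ completes a reduction.

The first left label in the sequence would thus equal its predecessor, which is impossible. So no label is left. Symmetrically, no label is right. Hence all consecutive labels are equal.

(c) Let $y'$ be another member of the group that uses a common machine with $y$. Suppose an inner job $u$ of the leg has a foreign label $x$. Delete the link at $u$ that leads toward $y$, and add $yy'$ and $ux$. This is a reduction. ∎

### 4.3 Analysis of the approximation ratio

Put three coins on every machine of $X^*$. A machine used by a free job is *claimed* by the component of that job, which is unique by Lemma 8(a). The coins are distributed as follows.

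- A claimed machine gives all three coins to the component that claims it.
- An unclaimed machine gives one coin to each plain job that uses it. If it is owned by a hub job, it also gives one coin to that job.

By (2), no machine gives more than three coins. An inner job is *rich* if it gets two coins and *poor* if it gets none. Every other inner job gets one coin.

A plain inner job that is not rich has a label. A plain poor job has two distinct labels, one for each of its machines.

In a path component, a *gap* is a subpath from one poor job to the next, including both. A gap is *bad* if it contains no rich job.

**Lemma 9.** *For every bad gap there is a free job $x$ that is the unique foreign label of each job in the gap. We say that the gap is charged to $x$. Let $q(x)$ be the number of gaps charged to $x$. If $q(x)\ge1$, then the following hold.*

(a) *$\{x\}$ is a group, and each machine of $x$ is used by a plain job of another component.*

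(b) *If $x$ is plain, then $q(x)=1$. In any case $q(x)\le2$, and if $q(x)=2$, then $\pi(x)$ is owned by a job of another component.*

(c) *Suppose the segment of $x$ contains an inner job. Then the neighbor of $x$ in the segment has no foreign label. Moreover, a rich job lies between $x$ and every inner job of the segment that has a foreign label.*

*Proof.* Let $u_1,\dots,u_m$ be a bad gap in a path component $P$, whose left end is $v$ and whose right end is $v'$. A poor job of $P$ without a foreign label has the labels $v$ and $v'$. At most one job has both of these labels. Indeed, by (2) and Lemma 7(a), two such jobs would use four distinct machines and would form a cycle in $B^*$ with $v$ and $v'$.

For $u_1$ choose a foreign label if possible, and $v'$ otherwise. For $u_m$ choose a foreign label if possible, and $v$ otherwise. At least one of the two choices is foreign. Choose any labels for the jobs in between. By Lemma 8(b), all chosen labels equal one foreign job $x$. Applying Lemma 8(b) to pairs of consecutive jobs shows that no $u_i$ has another foreign label.

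(a) If $u_1,u_2,x$ used one common machine, replacing the link $u_1u_2$ by the junction $\{u_1,u_2,x\}$ would be a reduction. So one of $u_1,u_2$ uses $\mu(x)$ and the other uses $\pi(x)$. A second free job using either machine would be a second foreign label of $u_1$ or $u_2$.

(b) If $x$ is plain, then by (2) it determines the link $u_1u_2$. Different gaps share no link, so $q(x)=1$.

Now let $x$ be arbitrary, and suppose that gaps in two different components are charged to $x$. By the proof of (a), they contain links $ab$ and $a'b'$ such that $a,a'$ use $\mu(x)$ and $b,b'$ use $\pi(x)$. Replacing these links by $bb'$ and $\{x,a,a'\}$ turns three components into two, which is a reduction.

Hence all gaps charged to $x$ lie in $P$. Each end of such a gap uses one machine of $x$ and one machine of $v$ or $v'$. It therefore owns $\pi(x)$, $\pi(v)$ or $\pi(v')$. So there are at most three such ends, and they bound at most two gaps. If they bound two, one of them owns $\pi(x)$.

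(c) Here $x$ is plain and its neighbor $w_1$ in the segment is inner. Suppose $w_1$ has a foreign label $x'$. Delete $u_1u_2$ and $xw_1$, and add $u_1x$, $xu_2$ and $w_1x'$. This moves $x$ into $P$ and attaches the rest of its component to the component of $x'$. It is a reduction, also when $x'\in P$. So $w_1$ has no foreign label.

Direct the segment as $x,w_1,w_2,\dots$, and let $w_t$ be the first inner job with a foreign label. Then $t\ge2$, and $w_1,\dots,w_{t-1}$ are plain. If none of them is rich, each has a label. The only possible left label is $x$, which is excluded for these jobs by (a) and (2). Lemma 8(b) then gives $w_1$ a foreign label, a contradiction. ∎

For each bad gap, move one coin from the component of the charged job to the component of the gap. The *balance* $\beta(T)$ of a component $T$ is the number of coins now held by $T$ and its jobs, minus $|T|$.

If $T$ has $\ell$ free jobs in $c$ groups, it claims $\ell+c$ machines. Therefore
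$$\beta(T)=2\ell+3c+\#\text{rich}-\#\text{poor}+\#\text{bad gaps}-\sum_{x\in T\text{ free}}q(x), \tag{3}$$
where all counts refer to $T$.

*Proof of Theorem 6.* We bound the balance of each kind of component.

**Claim 1:** *A short component has balance at least 4.*

All its jobs are free and plain. By (3) and Lemma 9(b), $\beta\ge2\ell+3-\ell\ge4$.

**Claim 2:** *A path component has balance at least 9.*

By Lemma 7(a), $2\ell+3c=10$. Each of the two ends is charged at most once.

Suppose there are $p\ge1$ poor jobs. Each of the $p-1$ gaps contains a rich job or is bad, and so adds at least one to (3).

Now let $v$ be a charged end. By Lemma 9(a) and (2), $v$ is not a label of any job in this component. The poor job nearest to $v$ has two labels, so one of them is foreign. Lemma 9(c) gives a rich job between $v$ and this poor job. It lies outside all gaps and offsets the charge to $v$. The rich jobs obtained for the two ends are distinct. Thus $\beta\ge10-p+(p-1)=9$.

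Suppose there is no poor job. Then $\beta\ge9$ is clear unless both ends are charged. In that case neither end is a label of any job in the component. By Lemma 9(c), the neighbor of an end has no foreign label either, so it is rich. Hence $\beta\ge10+1-2=9$.

**Claim 3:** *A branched component $T$ has balance at least 9.*

Let $u\in T$ be poor. The machine $\mu(u)$ is claimed and its owner is not free, so it is the top machine of a group $K(u)$. Different poor jobs give different groups. Call $u$ *external* if $K(u)$ lies in another component. An external job $u$ has a foreign label in $K(u)$.

Between any two external jobs $u,u'$ of a segment there is a rich job. Otherwise all jobs between them have labels, and Lemma 8(b) makes a label in $K(u)$ equal to a label in $K(u')$. Hence, in each segment, the external jobs outnumber the rich jobs by at most one.

We use two indicators.

- For a free job $x\in T$, let $h(x)=1$ if its leg has more external than rich jobs, and $h(x)=0$ otherwise.
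- For a group $K\subseteq T$, let $o(K)=1$ if a poor job of $T$ owns its top machine, and $o(K)=0$ otherwise.

The number of poor jobs of $T$ that are not external is $\sum_K o(K)$. Since $\ell-3$ segments are not legs, (3) gives
$$\beta(T)\ \ge\ 2\ell+3c-(\ell-3)-\sum_K o(K)-\sum_x\bigl(h(x)+q(x)\bigr)\ =\ 3+\sum_K\gamma(K),$$
where
$$\gamma(K)=3-o(K)+\sum_{x\in K}\bigl(1-h(x)-q(x)\bigr).$$

If $|K|\ge2$, then $h$ and $q$ vanish on $K$, by Lemmas 8(c) and 9(a). So $\gamma(K)=3+|K|-o(K)\ge4$.

If $K=\{x\}$, then $o(K)+h(x)+q(x)\le2$, so $\gamma(K)\ge2$. This is clear if $q(x)=0$. If $q(x)\ge1$, then $h(x)=0$ by Lemma 9(c). If $q(x)=2$, then also $o(K)=0$ by Lemma 9(b).

As $\ell\ge3$, these bounds give $\sum_K\gamma(K)\ge6$ when $c\ge2$. They also give it when $c=1$ and $\ell\ge4$.

It remains to treat $c=1$ and $\ell=3$, where it suffices to show $o(K)=0$. Suppose a poor job $u\in T$ owns the top machine of $K$. By Lemma 7(b), $u$ is plain, so both of its machines are claimed. Every segment of $T$ is a leg, so $u$ has no foreign label by Lemma 8(c). Both machines of $u$ thus lie in the subtree of $B^*$ formed by $K$. Then $u$ closes a cycle in $B^*$, a contradiction. This proves Claim 3.

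Finally, let $a$ be the number of components. At most $k$ of them are short, so the three claims give
$$9a-5k\ \le\ \sum_T\beta(T)\ \le\ 3\,\mathrm{OPT}-n\ =\ 2n+3k.$$
By Lemma 2, Algorithm 2 returns a feasible set $X$ with
$$|X|\ \le\ n+a\ \le\ n+\frac{2n+8k}{9}\ =\ \tfrac89\mathrm{OPT}+\tfrac13 n\ \le\ \tfrac{11}{9}\mathrm{OPT}.\qquad∎$$

*Remark.* The proof needs every job to use two machines of $X^*$, which can fail when some machines are safe. We leave open whether the ratio 11/9 is achievable for non-uniform instances.
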